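# OPTIMAL RATES OF INEXACT PROJECTION METHODS FOR MONOTONE VARIATIONAL INEQUALITY PROBLEMS UNDER ARBITRARY TOLERANCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, the best worst-case accuracy obtainable from inexact projections with arbitrary tolerances $\delta_1,\dots,\delta_T\in[0,1]$. The setting is Lipschitz monotone variational inequalities on bounded convex sets in an infinite-dimensional Hilbert space. Tolerance $0$ is the metric projection, and tolerance $1$ is met by one linear optimization. The optimal normalized dual gap has the order of the root $\varepsilon$ of $\sum_k\min\{\varepsilon,\varepsilon^2/\delta_k\}=1$. It is attained with one evaluation of the cost mapping per inexact projection. It cannot be improved even by randomized methods that know the cost mapping and choose their tolerances adaptively. We prove corresponding results for smooth convex minimization and, up to a constant factor in the condition number, for strongly monotone problems. Mixing exact projections with linear optimizations gains only a constant factor for the dual gap. It can gain a polynomial factor for the natural residual of smooth convex minimization.

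**Keywords.** Frank–Wolfe method; Inexact projection; Lower complexity bound; Monotone operator; Variational inequalities.

**2020 Mathematics Subject Classification.** 65K15, 90C25, 90C60, 47J25.

## 1. Introduction

Let $\mathbb H$ be a real Hilbert space, let $D\subset\mathbb H$ be a nonempty closed convex set of diameter at most $\Delta$, and let $\mathscr P_D$ be the metric projection onto $D$. For an $L$-Lipschitz cost mapping $\mathscr F:\mathbb H\to\mathbb H$, we study the variational inequality problem

$$\text{find }x^*\in D\text{ such that }\langle\mathscr Fx^*,z-x^*\rangle\ge0,\quad\forall z\in D.\tag{VIP}$$

If $\mathscr F$ is monotone, $T$ metric projections give a dual gap of order $1/T$ [16]. If $\mathscr F=\nabla f$ with $f$ convex, they give an objective error of order $1/T^2$ [17].

Since $\mathscr P_D$ can be expensive, Díaz Millán, Ferreira and Ugon [5] and Thanh and Anh [23] replace it by a feasible inexact projection. Thanh and Anh compute this point by the Frank–Wolfe method [6] and report that doing so is cheaper than projecting exactly. They also ask for a method with one evaluation of $\mathscr F$ and one inexact projection per iteration. Their own algorithms, designed for pseudomonotone mappings, use two evaluations.

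Inexact proximal steps have been studied at least since Rockafellar's summability criterion [21]. Rates under decreasing errors appear in [1, 20, 22, 25], error schedules for particular methods are optimized in [14], and inexact gradients are treated in [4]. The results on proximal errors describe given algorithms. They do not say what the best algorithm can do with the same information.

For methods that use only linear optimization over $D$, the rates $1/\sqrt T$ and $1/T$ replace the two rates above, with lower bounds in suitable models [9, 10, 11]; see [7, 8, 19] for recent work. For exact projection methods, lower bounds such as [18] count evaluations of $\mathscr F$, while [26] counts proximal steps on the terms of a finite sum. These bounds cannot simply be combined. For instance, the standard hard problem for Frank–Wolfe methods is solved by a single exact projection.

This leads to the following question. *How much is an inexact projection of a given tolerance worth, and can a method profit from combining different tolerances?*

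We answer it with two quantities $\varepsilon_*$ and $S_T(\cdot)$, defined from the tolerances in (2.2) and (2.3). The table gives the optimal worst-case errors in infinite dimension, up to absolute constants, for $L=\Delta=1$. Its last column concerns $P$ exact projections and $N$ linear optimizations, with $P+N\ge1$.

| Cost mapping | Error | Tolerances $\delta_1,\dots,\delta_T$ | $P$ exact, $N$ linear |
|---|---|---|---|
| monotone | dual gap | $\varepsilon_*$ | $\dfrac1{P+\sqrt N}$ |
| $\nabla f$, $f$ convex | $f-\min_Df$ | $\varepsilon_*^2$ | $\dfrac1{P^2+N}$ |
| $q$-strongly monotone, or $\nabla f$ with $f$ $q^2$-strongly convex | squared distance to $x^*$ | $\dfrac1{S_T(cq)}$ | $\dfrac{(1+cq)^{-P}}{1+q^2N}$ |
| $\nabla f$, $f$ convex | natural residual | not treated | $\dfrac1{(P+1)(P+\sqrt N)}$ |

In the third row $q\le1/9$, and the absolute constant $c$ differs between the upper and the lower bound. Our contributions are as follows:

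- we construct one set that is hard for exact projections, linear optimizations and all intermediate tolerances at once (Theorem 4.1); it gives every lower bound in the table, and we know of no earlier lower bound for such mixtures;
- we give matching algorithms for the first three rows, with one evaluation and one inexact projection per iteration, whose tolerances need not tend to zero;
- we show that, for the first two rows and any pricing of the tolerances, a single constant tolerance is optimal up to a constant factor;
- we show that in the last row a mixture can be polynomially cheaper than exact projections alone or linear optimizations alone.

The lower bounds also hold for the larger pseudomonotone class of [23]. The upper bounds require monotonicity on $\mathbb H$.

The paper is organized as follows:

- Section 2 describes the inexact projection and the computational model;
- Section 3 presents two algorithms and their rates;
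- Section 4 proves the lower bounds and compares exact with inexact projections.

## 2. Preliminaries

The mapping $\mathscr F$ is *$m$-strongly monotone* if $\langle\mathscr Fx-\mathscr Fz,x-z\rangle\ge m\|x-z\|^2$ for all $x,z\in\mathbb H$, and *monotone* if this holds with $m=0$. In either case (VIP) has a solution, which is unique if $m>0$. The *dual gap* of $x\in D$ and the *natural residual* of $x\in\mathbb H$ are

$$\operatorname{Gap}(x)=\sup_{z\in D}\langle\mathscr Fz,x-z\rangle,\qquad\Gamma(x)=\|x-\mathscr P_D(x-\mathscr Fx/L)\|.$$

The *inexact projection* of $u\in\mathbb H$ with tolerance $\delta\in[0,1]$ is

$$\mathscr P_D^\delta(u)=\{v\in D:\langle u-v,z-v\rangle\le\delta\Delta^2,\ \forall z\in D\}.\tag{2.1}$$

This set contains $\mathscr P_D(u)$, and contains nothing else when $\delta=0$.

A *method* knows $\mathscr F$, $L$, $\Delta$ and a point $x^0\in D$. It learns more about $D$ only through two kinds of calls:

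- a *projection call* submits $(u,\delta)$ and receives some point of $\mathscr P_D^\delta(u)$;
- a *linear call* submits $u$ and receives some maximizer of $\langle u,\cdot\rangle$ over $D$; it is recorded with tolerance $1$.

The calls, their tolerances and the output may be any measurable functions of the earlier answers and of a random seed. A guarantee must hold for all admissible answers. For the dual gap and the objective error, the output must belong to $D$.

**Remark 2.1.** (i) One linear call provides a projection with tolerance $1$. Indeed, if $v$ maximizes $\langle u-x^0,\cdot\rangle$ over $D$, then $\langle u-v,z-v\rangle\le\langle x^0-v,z-v\rangle\le\Delta^2$ for all $z\in D$.

(ii) In [23], the right-hand side in (2.1) is a multiple of the squared distance from $v$ to a reference point. Our lower bounds cover such a step if it is counted as an exact projection, or by the linear calls that compute it.

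The following is the Frank–Wolfe procedure used in [23], with the stopping test (2.1).

**Procedure 2.1** (for finding a point of $\mathscr P_D^\delta(u)$, $\delta>0$).

*St. 1:* Set $j=0$ and $y^0=x^0$.

*St. 2:* Find a maximizer $v^j$ of $\langle u-y^j,\cdot\rangle$ over $D$. If $g_j:=\langle u-y^j,v^j-y^j\rangle\le\delta\Delta^2$, return $y^j$.

*St. 3:* Let $y^{j+1}$ be the point of $[y^j,v^j]$ nearest to $u$. Increase $j$ by one and go to *St. 2*.

**Lemma 2.1** (cf. [9]). *Procedure 2.1 stops after at most $6/\delta$ linear calls.*

*Proof.* Put $a_j=\frac12\|y^j-u\|^2-\frac12\operatorname{dist}^2(u,D)$. Then $a_j\le g_j$, and $a_{j+1}\le a_j-tg_j+t^2\Delta^2/2$ for all $t\in[0,1]$. Taking $t=2/(j+2)$ gives $a_j\le2\Delta^2/(j+2)$ for $j\ge1$ by induction. Hence $a_J\le\delta\Delta^2$ for $J=\lceil2/\delta\rceil$. Taking $t=\delta$ shows that every iteration which does not stop decreases $a_j$ by more than $\delta^2\Delta^2/2$. The number of calls is therefore at most $J+2/\delta+1\le6/\delta$. □

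Let $\delta_1,\dots,\delta_T\in[0,1]$ with $T\ge1$, and read $a/0=\infty$ for $a>0$. Define $\varepsilon_*\in(0,1]$ as the unique root of

$$\sum_{k=1}^T\min\Big\{\varepsilon,\frac{\varepsilon^2}{\delta_k}\Big\}=1.\tag{2.2}$$

For $\nu>0$, define

$$S_0(\nu)=1,\qquad S_k(\nu)=S_{k-1}(\nu)+\min\Big\{\nu S_{k-1}(\nu),\frac{\nu^2}{\delta_k}\Big\}.\tag{2.3}$$

Since $S_k(\nu)\ge1$, we have

$$S_T(\nu)\le\exp\Big(\sum_{k=1}^T\min\{\nu,\nu^2/\delta_k\}\Big).\tag{2.4}$$

The weights $w_k^*=\min\{1,\varepsilon_*/\delta_k\}$ satisfy $w_k^*\delta_k\le\varepsilon_*$. Together with (2.2), this gives

$$\sum_kw_k^*=1/\varepsilon_*,\qquad\sum_k(w_k^*)^2\delta_k\le1.\tag{2.5}$$

If $P$ tolerances equal $0$ and the other $N$ equal $1$, then $P\varepsilon_*+N\varepsilon_*^2=1$. Solving this equation, and using induction in (2.3), we get

$$\frac1{P+\sqrt N}\le\varepsilon_*\le\frac2{P+\sqrt N},\qquad S_T(\nu)\le(1+\nu)^P(1+N\nu^2).\tag{2.6}$$

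The last relation is an equality if $\nu\le1$ and the tolerances equal to $1$ come first.

**Lemma 2.2.** *Let $0<\nu\le1/2$, $C\ge1$, $S_k=S_k(\nu)$ and*

$$w_k(\nu)=\min\{1,\nu/(\delta_kS_{k-1})\}.\tag{2.7}$$

*If $U_{k-1}\le C/S_{k-1}$ and $U_k\le(1-2\nu w_k(\nu))U_{k-1}+w_k(\nu)^2\delta_k$, then $U_k\le C/S_k$.*

*Proof.* Write $w=w_k(\nu)$. We have $S_k=(1+\nu w)S_{k-1}$ and $w^2\delta_k\le\nu w/S_{k-1}$. Thus $U_k\le C(1-\nu w)/S_{k-1}\le C/S_k$. □

**Lemma 2.3.** *Let $\mathscr F$ be $m$-strongly monotone with $m>0$. Then $\operatorname{Gap}(x)\ge\frac m4\|x-x^*\|^2$ for $x\in D$, and $\Gamma(x)\ge\frac m{2L}\|x-x^*\|$ for $x\in\mathbb H$. If $\mathscr F=\nabla f$, then also $f(x)-f(x^*)\ge\frac m2\|x-x^*\|^2$ for $x\in D$.*

*Proof.* These estimates are standard. For $z=(x+x^*)/2$ we have $\langle\mathscr Fz,x-z\rangle=\langle\mathscr Fz,z-x^*\rangle\ge m\|z-x^*\|^2$, which gives the first.

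For the second, put $r=x-\mathscr P_D(x-\mathscr Fx/L)$, $b=x-x^*$ and $g=(\mathscr Fx-\mathscr Fx^*)/L$. The projection inequality and (VIP) give $\langle g-r,b-r\rangle\le0$. Hence $\frac mL\|b\|^2\le\langle r,g+b\rangle\le2\|r\|\|b\|$.

The third follows from strong convexity and (VIP). □

The next result is needed only for the upper bound in Theorem 4.3.

**Lemma 2.4** ([14]). *There is an absolute constant $C_0$ with the following property. Let $\mathscr F=\nabla f$ with $f$ convex, and let $x\in D$. With $K\ge0$ gradients and $K$ exact projections, the method FISTA-G started at $x$ returns a point $\hat x$ with*

$$\Gamma(\hat x)^2\le\frac{C_0\,(f(x)-\min_Df)}{L(K+1)^2}.$$

For $K=0$ this is the usual descent inequality. The result is stated in [14] in finite dimension. It carries over to $\mathbb H$ by restricting $f$ and $D$ to the span of a minimizer and of the finitely many points and gradients of the run.

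## 3. Algorithms and Their Convergence

We use the following assumptions:

- $(C_1)$ $D$ is nonempty, closed and convex, with diameter at most $\Delta$;
- $(C_2)$ $\mathscr F:\mathbb H\to\mathbb H$ is monotone and $L$-Lipschitz continuous.

Replacing $D$ by $D/\Delta$ and $\mathscr F$ by $\mathscr F(\Delta\,\cdot)/(L\Delta)$ does not change the tolerances. We therefore write the algorithms and proofs of this section for $L=\Delta=1$.

Let $\mathscr F$ be $q$-strongly monotone, where $q\in[0,1]$. On $\mathbb H\times\mathbb H$, define

$$\mathscr B(x,y)=\big(\mathscr Fx+y,\ q(\mathscr Fx+y)-x\big).$$

**Algorithm 3.1** (Dual Inexact Projection Algorithm)

**Initialization:** Set $\zeta^0=\eta^0=(x^0,-\mathscr Fx^0)$.

**Iterative Steps:** For $k=1,2,\dots$, choose $\lambda_k\in(0,1/16]$.

*Step 1.* Compute $(x^k,b^k)=\eta^{k-1}-\lambda_k\mathscr B\zeta^{k-1}$ and find $v^k\in\mathscr P_D^{\delta_k}(b^k/\lambda_k)$.

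*Step 2.* Set $y^k=b^k-\lambda_kv^k$ and $\zeta^k=(x^k,y^k)$.

*Step 3.* Evaluate $\mathscr Fx^k$ and set $\eta^k=\zeta^k-\lambda_k(\mathscr B\zeta^k-\mathscr B\zeta^{k-1})$.

**Remark 3.1.** This is the single-evaluation variant [15] of Tseng's method [24], applied to a primal–dual formulation of the type in [2]. Passing to a dual problem in order to use linear calls appears in [10]. Here the projected point is scaled by $1/\lambda_k$, so the tolerance enters the estimates with the factor $\lambda_k^2$.

**Lemma 3.1.** *For $z\in D$, put $\zeta=(z,-\mathscr Fz)$ and $V_k=\|\eta^k-\zeta\|^2+\|\eta^k-\zeta^k\|^2$. Then $V_0\le2$ and*

$$\Big(1+\frac{q\lambda_k}2\Big)V_k+2\lambda_k\langle\mathscr Fz,v^k-z\rangle\le V_{k-1}+2\lambda_k^2\delta_k.\tag{3.1}$$

*Proof.* The bound on $V_0$ follows from $L=\Delta=1$. Since

$$\mathscr B(x,y)=(\mathscr Fx,0)+(y,-x)+(0,q(\mathscr Fx+y)),$$

the mapping $\mathscr B$ is $4$-Lipschitz. If two arguments differ by $(a,b)$, the inner product of $(a,b)$ with the difference of their images is at least $q(\|a\|^2-\|a\|\|b\|+\|b\|^2)$. Thus $\mathscr B$ is $\frac q2$-strongly monotone.

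Put $\xi_k=\|\eta^k-\zeta^k\|^2$. By *Step 3*,

$$\xi_k\le\tfrac1{16}\|\zeta^k-\zeta^{k-1}\|^2\le\tfrac18\big(\|\zeta^k-\eta^{k-1}\|^2+\xi_{k-1}\big).$$

With $g^k=\mathscr B\zeta^k+(0,v^k)$, we have $\eta^{k-1}-\eta^k=\lambda_kg^k$. Therefore

$$\begin{aligned}2\lambda_k\langle g^k,\zeta^k-\zeta\rangle&=\|\eta^{k-1}-\zeta\|^2-\|\eta^k-\zeta\|^2+\xi_k-\|\zeta^k-\eta^{k-1}\|^2\\&\le V_{k-1}-V_k-6\xi_k.\end{aligned}\tag{3.2}$$

By (2.1), $\langle y^k,z-v^k\rangle\le\lambda_k\delta_k$. Since $\mathscr B\zeta=(0,-z)$, we have $g^k=\mathscr B\zeta^k-\mathscr B\zeta+(0,v^k-z)$. Hence

$$\langle g^k,\zeta^k-\zeta\rangle\ge\tfrac q2\|\zeta^k-\zeta\|^2+\langle\mathscr Fz,v^k-z\rangle-\lambda_k\delta_k.\tag{3.3}$$

Finally, $\|\zeta^k-\zeta\|^2\ge\frac12\|\eta^k-\zeta\|^2-\xi_k=\frac12V_k-\frac32\xi_k$. Combining this with (3.2) and (3.3) proves (3.1). □

**Theorem 3.1.** *Assume $(C_1)$–$(C_2)$, and let the tolerances $\delta_k\in[0,1]$ be arbitrary.*

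(i) *Run Algorithm 3.1 with $q=0$ and $\lambda_k=w_k^*/16$. Then $\bar v=\sum_{k=1}^T\lambda_kv^k/\sum_{k=1}^T\lambda_k$ belongs to $D$, and*

$$\operatorname{Gap}(\bar v)\le17\,\varepsilon_*L\Delta^2.$$

(ii) *Let $\mathscr F$ be $qL$-strongly monotone with $q\in(0,1]$, and take $\lambda_k=w_k(q/128)/16$. Then*

$$\|x^k-x^*\|^2\le\frac{4\Delta^2}{S_k(q/128)},\quad\forall k\ge0.$$

*In particular, $x^k\to x^*$ strongly for every infinite sequence of tolerances.*

*Proof.* (i) Summing (3.1) and using (2.5), we obtain, for all $z\in D$,

$$\langle\mathscr Fz,\bar v-z\rangle\le\frac{1+\sum_k\lambda_k^2\delta_k}{\sum_k\lambda_k}\le16\Big(1+\frac1{256}\Big)\varepsilon_*.$$

(ii) Put $\nu=q/128$ and $w=w_k(\nu)$, and take $z=x^*$ in (3.1). This gives $(1+4\nu w)V_k\le V_{k-1}+w^2\delta_k$. Since $\nu w\le1/4$, we have $(1+4\nu w)^{-1}\le1-2\nu w$. Lemma 2.2 now yields $V_k\le2/S_k(\nu)$. It remains to note that $\|x^k-x^*\|^2\le2V_k$ and $S_k(\nu)\ge1+k\nu^2$. □

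When $\mathscr F=\nabla f$, inertia gives faster rates. The next algorithm follows the outer loop of conditional gradient sliding [12]. We add a relaxed center $c^k$, which allows the tolerances to arrive in any order.

**Algorithm 3.2** (Inertial Inexact Projection Algorithm)

**Initialization:** Set $c^0=x^0$.

**Iterative Steps:** For $k=1,2,\dots$, choose $\theta_k,\beta_k\in(0,1]$ and $\gamma_k\in[0,1-\beta_k]$.

*Step 1.* Set $y^k=(1-\theta_k)x^{k-1}+\theta_kc^{k-1}$ and find $v^k\in\mathscr P_D^{\delta_k}(c^{k-1}-\nabla f(y^k)/\theta_k)$.

*Step 2.* Set $x^k=(1-\theta_k)x^{k-1}+\theta_kv^k$ and $c^k=(1-\beta_k-\gamma_k)c^{k-1}+\beta_kv^k+\gamma_kx^{k-1}$.

All these points belong to $D$. Given weights $w_k\in(0,1]$, we use two parameter rules:

- (R1) $\beta_k=w_k^2$, $\gamma_k=0$ and $\theta_k=1-A_{k-1}/A_k$, where $A_0=0$ and $A_k>A_{k-1}$ solves $(A_k-A_{k-1})^2=w_k^2A_k$;
- (R2) $\beta_k=w_k^2/4$, $\theta_k=qw_k/2$ and $\gamma_k=\theta_k/2$, where $q\in(0,1]$.

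**Theorem 3.2.** *Assume $(C_1)$–$(C_2)$ with $\mathscr F=\nabla f$, and let the tolerances $\delta_k\in[0,1]$ be arbitrary.*

(i) *Under (R1) with $w_k=w_k^*$, we have $f(x^T)-\min_Df\le6\varepsilon_*^2L\Delta^2$.*

(ii) *Let $f$ be $q^2L$-strongly convex with $q\in(0,1]$, and put $\nu=q/8$. Use (R1) with $w_k=\min\{1,\nu/\delta_k\}$ up to the first index $k_0$ with $\sum_{k\le k_0}w_k\ge1/\nu$. Afterwards use (R2) with $w_k=w_k(\nu)$. Then*

$$\|x^k-x^*\|^2\le\frac{8\Delta^2}{S_k(q/8)},\quad\forall k\ge0.$$

*Proof.* Fix a minimizer $x^*$, and put $\phi_k=f(x^k)-f(x^*)$ and $d_k=\frac12\|c^k-x^*\|^2$. Since $x^k-y^k=\theta_k(v^k-c^{k-1})$, smoothness and convexity give

$$\phi_k\le(1-\theta_k)\phi_{k-1}+\theta_k\langle\nabla f(y^k),v^k-x^*\rangle+\tfrac12\theta_k^2\|v^k-c^{k-1}\|^2.$$

By (2.1),

$$\langle\nabla f(y^k),v^k-x^*\rangle\le\theta_k\big(\delta_k+d_{k-1}-\tfrac12\|v^k-x^*\|^2-\tfrac12\|v^k-c^{k-1}\|^2\big).$$

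Combining these inequalities with the convexity of $\|\cdot-x^*\|^2$, applied to $c^k$, we get

$$\phi_k+\frac{\theta_k^2}{\beta_k}d_k\le(1-\theta_k)\phi_{k-1}+\frac{\theta_k^2}{\beta_k}\Big((1-\gamma_k)d_{k-1}+\frac{\gamma_k}2\|x^{k-1}-x^*\|^2\Big)+\theta_k^2\delta_k.\tag{3.4}$$

Under (R1) we have $\theta_k^2=w_k^2/A_k$, so (3.4) reads

$$A_k\phi_k+d_k\le A_{k-1}\phi_{k-1}+d_{k-1}+w_k^2\delta_k.$$

Moreover $\sqrt{A_k}-\sqrt{A_{k-1}}\ge w_k/2$. Hence

$$\phi_k\le\frac{2+4\sum_{j\le k}w_j^2\delta_j}{\big(\sum_{j\le k}w_j\big)^2}.\tag{3.5}$$

With (2.5), this proves (i).

For (ii), inequality (2.4) gives $S_k(\nu)\le e^{1+\nu}\le4$ for $k\le k_0$. The claim holds for these $k$ because $\|x^k-x^*\|\le1$. Put $U_k=\phi_k/q^2+d_k$. By (3.5) and $w_j\delta_j\le\nu$, we have $\phi_{k_0}\le6\nu^2$. Thus $U_{k_0}\le1\le4/S_{k_0}(\nu)$.

Under (R2) we have $\theta_k^2/\beta_k=q^2$. By Lemma 2.3, $\frac12q^2\|x^{k-1}-x^*\|^2\le\phi_{k-1}$. So (3.4) gives

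$$U_k\le(1-2\nu w_k)U_{k-1}+w_k^2\delta_k,\quad\forall k>k_0.$$

Lemma 2.2 yields $U_k\le4/S_k(\nu)$, and $\|x^k-x^*\|^2\le2U_k$ completes the proof. □

## 4. Lower Bounds and Comparisons

In this section $\mathbb H=\mathbb G\times\mathbb G$, where $\mathbb G$ is a Hilbert space of infinite or sufficiently large finite dimension. Every infinite-dimensional Hilbert space has this form up to isometry.

Our set hides the solution behind an ordered list of orthonormal vectors. Hiding such a list by a random rotation is a known technique [3, 26]. The new ingredient is a pair of vertex families. *Spike* vertices make a linear call reveal only one more vector. *Flat* vertices limit the number of vectors revealed by an exact projection.

Fix $\mu\in(0,1/3]$, an integer $n\ge3$ and orthonormal vectors $e_1,\dots,e_n\in\mathbb G$. For integers $m,l\ge0$, put

$$s_m=1+8\mu^2m,\qquad\pi(l)=\min\{m:s_m>(1+3\mu)s_l\}.$$

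The function $\pi$ is nondecreasing, $\pi(l)>l$, and

$$s_{\pi(l)}\le(1+3\mu)s_l+8\mu^2\le(1+6\mu)s_l.\tag{4.1}$$

Let $t_m=1/s_m$ for $0\le m<n$, let $t_n=0$, and define

$$h_i=\sqrt{t_{i-1}-t_i},\qquad\sigma_m=\sum_{i=1}^mh_ie_i.$$

Then $\|\sigma_n\|=1$ and $\|\sigma_n-\sigma_m\|^2=\langle\sigma_n,\sigma_n-\sigma_m\rangle=t_m$. We call the following points of $\mathbb H$ *vertices*:

- the spike vertices $(\sigma_l,\sigma_{m-1}+e_m)$ with $0\le l<m<n$, of level $m$;
- the flat vertices $(\sigma_l,\sigma_m)$ with $l\ge0$ and $\pi(l)\le m<n$, of level $m$;
- the final vertex $z^*=(\sigma_n,\sigma_n)$, of level $n$.

All vertices have nonnegative coordinates and norm at most $\sqrt3$. Their mutual distances are therefore at most $\sqrt6$.

For $0<\rho\le1/(4n)$, give each vertex $z$ of level $m$ the radius $r(z)=\rho(n-m)$. Let $D_p$ be the convex hull of the closed balls $B(z,r(z))$ over the vertices of level at most $p$. Put $D=D_n$ and $x^0=(0,e_1)\in D_1$.

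For a probability vector $\lambda$ on the vertices, write $z(\lambda)=\sum_z\lambda_zz$ and $r(\lambda)=\sum_z\lambda_zr(z)$. Then $D_p$ is the union of the balls $B(z(\lambda),r(\lambda))$ with $\lambda$ supported on levels at most $p$. In particular, it is closed and convex, and its diameter is at most $\sqrt6+\frac12<3$.

We use two linear cost mappings, neither of which depends on the vectors $e_i$:

$$\mathscr F_1(x,x')=(\mu x-x',\ x+\mu x'),$$

$$\mathscr F_2=\nabla f,\qquad f(x,x')=\tfrac12\|(1+\mu)x'-(1-\mu)x\|^2+\tfrac12\|x'-x\|^2.$$

The mapping $\mathscr F_1$ is $2$-Lipschitz and $\mu$-strongly monotone. The mapping $\mathscr F_2$ acts by a symmetric $2\times2$ matrix with trace $4+2\mu^2$ and determinant $4\mu^2$. So it is $5$-Lipschitz and $\frac45\mu^2$-strongly monotone.

**Lemma 4.1.** *If $\rho$ is small enough, depending only on $\mu$ and $n$, then $z^*$ solves (VIP) on $D$ for both $\mathscr F_1$ and $\mathscr F_2$.*

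*Proof.* Put $a=((\mu-1)\sigma_n,(1+\mu)\sigma_n)$. Then $\mathscr F_1z^*=a$ and $\mathscr F_2z^*=2\mu a$. For a flat vertex $z$,

$$\langle a,z-z^*\rangle=(1-\mu)t_l-(1+\mu)t_m>0,$$

because $t_l/t_m>1+3\mu\ge(1+\mu)/(1-\mu)$.

For a spike vertex $z$, we have $t_l\ge t_{m-1}$ and $h_m^2=8\mu^2t_{m-1}t_m\ge4\mu^2t_{m-1}^2$. Hence

$$\langle a,z-z^*\rangle=(1-\mu)t_l+(1+\mu)(h_m-t_{m-1})\ge(1+\mu)h_m-2\mu t_{m-1}>0.$$

These finitely many positive numbers depend only on $\mu$ and $n$. Since $\|a\|\le2$ and $r(z^*)=0$, it suffices to make $2n\rho$ smaller than all of them. □

Fix such a $\rho$, and put

$$\alpha=\min\{\rho^2/9,\ \sqrt{t_{n-1}}/10\}.$$

Let $\Pi_p$ be the orthogonal projection of $\mathbb H$ onto $\mathbb G_p\times\mathbb G_p$, where $\mathbb G_p=\operatorname{span}\{e_{p+1},\dots,e_n\}$.

We answer linear calls on each $D_p$ by the following rule. Order the vertex labels once and for all. For $u\ne0$, take the first vertex $z$ that maximizes $\langle u,z\rangle+r(z)\|u\|$ among those of level at most $p$, and return $z+r(z)u/\|u\|$. For $u=0$, return $x^0$.

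**Lemma 4.2.** *Let $1\le p<n$, and let $u\in\mathbb H$ satisfy $\|\Pi_pu\|\le\alpha\|u\|$.*

(i) *If $p+1<n$, the linear call $u$ has the same answer on $D$ and on $D_{p+1}$.*

(ii) *If $\pi(p)<n$, then $\mathscr P_D(u)=\mathscr P_{D_{\pi(p)}}(u)$.*

(iii) *We have $\|u-z^*\|^2\ge t_p$.*

*Proof.* (i) Assume $u\ne0$. Let $z$ be a vertex of level greater than $p+1$, with first component $\sigma_l$. The spike vertex

$$z'=(\sigma_{\min\{l,p\}},\ \sigma_p+e_{p+1})$$

has level $p+1$, and $z-z'$ lies in the range of $\Pi_p$. Thus

$$\langle u,z-z'\rangle\le3\alpha\|u\|<\rho\|u\|\le(r(z')-r(z))\|u\|.$$

So no vertex of level greater than $p+1$ is a maximizer.

(ii) Put $p'=\pi(p)$. The claim is clear if $u\in D_{p'}$, so assume $u\notin D_{p'}$. To each vertex $z$ of level greater than $p'$, with first component $\sigma_l$, assign

$$z'=(\sigma_{\min\{l,p\}},\ \sigma_{p'}).$$

This is a flat vertex of level $p'$, because $\pi$ is nondecreasing. The difference $z-z'$ has nonnegative coordinates and lies in the range of $\Pi_p$.

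Let $\lambda$ be any probability vector, and let $\theta$ be its mass on levels greater than $p'$. Form $\lambda'$ by moving the mass of each such $z$ to $z'$. Put $b=z(\lambda)-z(\lambda')$. Then

$$r(\lambda')\ge r(\lambda)+\rho\theta,\qquad\langle b,z(\lambda')\rangle\ge0,\qquad\langle b,u\rangle\le3\theta\alpha\|u\|.$$

Let $R=\|u-z(\lambda')\|$. Since $u\notin D_{p'}$, we have $R>r(\lambda')\ge\rho$, and so $\|u\|\le R+2\le3R/\rho$. By the Cauchy–Schwarz inequality,

$$\|u-z(\lambda)\|\ge\frac{\langle u-z(\lambda')-b,\ u-z(\lambda')\rangle}R\ge R-\frac{9\theta\alpha}\rho\ge R-\rho\theta.$$

Consequently,

$$\|u-z(\lambda)\|-r(\lambda)\ge R-r(\lambda')\ge\operatorname{dist}(u,D_{p'}).$$

As $\lambda$ was arbitrary, $\operatorname{dist}(u,D)=\operatorname{dist}(u,D_{p'})$. The claim follows from the uniqueness of the nearest point.

(iii) We have

$$\sqrt{2t_p}=\|\Pi_pz^*\|\le\|u-z^*\|+\alpha\|u\|\le(1+\alpha)\|u-z^*\|+\sqrt2\,\alpha.$$

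Since $\alpha\le\sqrt{t_p}/10\le1/10$, this gives $\|u-z^*\|\ge\sqrt{t_p}$. □

We can now prove the main result.

**Theorem 4.1.** *Let $L,\Delta>0$, $0<q\le1/9$ and $T_0\in\mathbb N$. Let $\dim\mathbb G$ be infinite, or large enough in terms of $q$ and $T_0$. Then there exist:*

- *a linear, $L$-Lipschitz, $qL$-strongly monotone mapping;*
- *a $q^2L$-strongly convex quadratic function with $L$-Lipschitz gradient;*
- *a random set $D$ satisfying $(C_1)$, with a starting point and an admissible rule for answering calls,*

*with the following property. Both problems have the same solution $x^*$ on $D$. For every randomized method that makes at most $T_0$ calls, the output $\hat x$ satisfies*

$$\|\hat x-x^*\|^2\ge\frac{\Delta^2}{18\,S_T(21q)}\tag{4.2}$$

*with probability at least $9/10$. Here $T$ and $\delta_1,\dots,\delta_T$ are the number and the tolerances of the calls actually made.*

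*Proof.* By scaling, we may assume $\Delta=3$. Put $\mu=3q$, $\nu=7\mu$ and $S_k=S_k(\nu)$. The mappings $\frac L2\mathscr F_1$ and $\frac L5\mathscr F_2$ have the required constants.

Choose $n\ge3$ with $s_{n-1}>2(1+\nu)^{T_0}$, and then choose $\rho$ and $\alpha$ as above. Draw $(e_1,\dots,e_n)$ uniformly among the orthonormal systems of a fixed subspace of $\mathbb G$ of dimension $d\ge10n^2/\alpha^2$. By Lemma 4.1, $x^*=z^*$.

*Step 1. The answers.* Linear calls are answered by the rule above. Suppose the $k$-th call is a projection call. If $\nu S_{k-1}\le\nu^2/\delta_k$, we return the exact projection. Otherwise we run Procedure 2.1, allowing it at most $6/\delta_k$ linear calls. By Lemma 2.1, this answer is admissible. Every run is thus a sequence of *elementary calls*, each of which is a linear call or an exact projection.

*Step 2. A simulated run.* Fix the random seed of the method. We define a second run, which keeps a counter $p$, initially equal to $1$:

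- an elementary linear call is answered on $D_{p+1}$, and the counter becomes $p+1$;
- an exact projection is computed on $D_{\pi(p)}$, and the counter becomes $\pi(p)$.

We claim that $s_p\le2S_k$ after $k$ calls of the method. Initially $s_1\le2$. For the induction step there are three cases.

- If the $k$-th call is answered by an exact projection, then $S_k=(1+7\mu)S_{k-1}$, and (4.1) applies.
- If it is answered by Procedure 2.1, then $s_p$ grows by at most $48\mu^2/\delta_k$, while $S_k-S_{k-1}=49\mu^2/\delta_k$.
- If it is a linear call, then $s_p$ grows by $8\mu^2$, while $S_k-S_{k-1}\ge\min\{7\mu,49\mu^2\}\ge8\mu^2$.

This proves the claim. Since $S_k\le(1+\nu)^{T_0}$, the counter always stays below $n$.

*Step 3. The two runs agree with high probability.* The counter increases at each elementary call. Let $u_p$ be the vector submitted or output in the simulated run while the counter equals $p$. Put $u_p=0$ if the counter never equals $p$. Then $u_p$ is a function of $e_1,\dots,e_p$ alone.

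Given these vectors, $e_{p+1},\dots,e_n$ form a uniform orthonormal system in a space of dimension $d-p$. The conditional expectation of $\|\Pi_pu_p\|^2$ is therefore at most

$$\frac{n-p}{d-p}\|u_p\|^2\le\frac nd\|u_p\|^2.$$

By Markov's inequality and a union bound, the event

$$\|\Pi_pu_p\|\le\alpha\|u_p\|\quad\text{for all }1\le p<n$$

has probability at least $1-n^2/(d\alpha^2)\ge9/10$.

On this event, Lemma 4.2(i)–(ii) shows by induction that the true and the simulated runs coincide. If $p$ is the final counter, then $\hat x=u_p$. Lemma 4.2(iii) and *Step 2* give

$$\|\hat x-x^*\|^2\ge\frac1{s_p}\ge\frac1{2S_T}.$$

This is (4.2) for $\Delta=3$. Averaging over the seed finishes the proof. □

By Fubini's theorem, each method obeys the same bound on some fixed set $D$. Theorems 3.1(ii), 3.2(ii) and 4.1, together with (2.6), give the third row of the table. The first two rows follow by choosing $q$ suitably.

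**Theorem 4.2.** *Let $\mathbb H$ be infinite-dimensional and $\varepsilon\in(0,1]$. Consider a randomized method whose adaptively chosen tolerances always satisfy*

$$\sum_k\min\{\varepsilon,\varepsilon^2/\delta_k\}\le1.\tag{4.3}$$

(i) *On some problem satisfying $(C_1)$–$(C_2)$, with probability at least $9/10$, either $\hat x\notin D$ or $\operatorname{Gap}(\hat x)\ge\varepsilon L\Delta^2/4200$.*

(ii) *On some such problem with $\mathscr F=\nabla f$, with probability at least $9/10$, either $\hat x\notin D$ or $f(\hat x)-\min_Df\ge\varepsilon^2L\Delta^2/44100$.*

*Hence, for every prescribed sequence of tolerances, the optimal dual gap has order $\varepsilon_*L\Delta^2$, and the optimal objective error has order $\varepsilon_*^2L\Delta^2$.*

*Proof.* Each term in (4.3) is at least $\varepsilon^2$, so there are at most $\varepsilon^{-2}$ calls. Apply Theorem 4.1 with $q=\varepsilon/21$. By (2.4), $S_T(\varepsilon)\le e$, so (4.2) gives $\|\hat x-x^*\|^2\ge\Delta^2/50$. Lemma 2.3, with $m=qL$ and $m=q^2L$, proves (i) and (ii). For the last assertion, take $\varepsilon=\varepsilon_*$ and use Theorems 3.1(i) and 3.2(i). □

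We write $\asymp$ for equality up to constant factors.

**Example 4.1.** A constant tolerance $\delta$ gives $\varepsilon_*\asymp1/T+\sqrt{\delta/T}$. For fixed $a\ge0$, the tolerances $\delta_k=k^{-a}$ give

$$\varepsilon_*\asymp\max\{T^{-1},\,T^{-(1+a)/2}\}.$$

Thus the rates $1/T$ and $1/T^2$ of exact projection methods can be retained if and only if $a\ge1$.

**Corollary 4.1.** *Let $\mathbb H$ be infinite-dimensional and $0<\varepsilon\le1/5000$. Suppose that the available tolerances form a nonempty set $A\subset[0,1]$, and that a call with tolerance $\delta$ has price $c(\delta)>0$. Under $(C_1)$–$(C_2)$, the least worst-case total price of reaching $\operatorname{Gap}\le\varepsilon L\Delta^2$ with probability at least $1/2$ is, up to absolute constants,*

$$I=\inf_{\delta\in A}c(\delta)\max\Big\{\frac1\varepsilon,\frac\delta{\varepsilon^2}\Big\}.$$

*The same holds for the objective error $\varepsilon^2L\Delta^2$ when $\mathscr F=\nabla f$.*

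*Proof.* For any $\delta\in A$, a number of calls of order $\max\{1/\varepsilon,\delta/\varepsilon^2\}$ with this tolerance makes $\varepsilon_*\le\varepsilon/17$. Theorems 3.1(i) and 3.2(i) then give the upper bound.

Conversely, suppose that $I>0$ and that the total price never exceeds $I/5000^2$. Then $\sum_k\min\{\varepsilon,\varepsilon^2/\delta_k\}\le5000^{-2}$. So (4.3) holds with $5000\varepsilon$ in place of $\varepsilon$, and the method fails by Theorem 4.2. □

**Example 4.2.** Suppose that an exact projection costs as much as $c\ge1$ linear calls. The optimal total cost in Corollary 4.1 is then of order

$$\min\{c/\varepsilon,\ 1/\varepsilon^2\}.$$

Up to constants, linear calls are the better choice in the worst case exactly when $\varepsilon\ge1/c$. No interleaving of the two kinds of calls improves this order.

The outcome is different for the natural residual of a gradient mapping. A residual of this kind is used as a stopping test in [23].

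**Theorem 4.3.** *Let $\mathbb H$ be infinite-dimensional. Consider randomized methods that make at most $P$ exact projections and $N$ linear calls, in any order, where $P+N\ge1$. Over the problems satisfying $(C_1)$–$(C_2)$ with $\mathscr F=\nabla f$, the smallest bound on $\Gamma(\hat x)$ that can be guaranteed with probability at least $1/2$ is, up to absolute constants,*

$$\frac{\Delta}{(P+1)(P+\sqrt N)}.$$

*Over all problems satisfying $(C_1)$–$(C_2)$, every such bound is at least an absolute constant times $\Delta/(P+\sqrt N)$.*

*Proof.* For the upper bound, run Algorithm 3.2 with $N$ linear calls and $\lceil P/2\rceil$ exact projections. By Remark 2.1, Theorem 3.2(i) and (2.6), the objective error is at most $96L\Delta^2/(P+\sqrt N)^2$. Now apply Lemma 2.4 with $K=\lfloor P/2\rfloor$, noting that $K+1\ge(P+1)/2$.

For the lower bounds, put $\nu=1/(P+1)$ and apply Theorem 4.1 with $q=\nu/21$. By (2.6), $S_T(\nu)\le e(1+N\nu^2)$. Hence, with probability at least $9/10$,

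$$\|\hat x-x^*\|\ge\frac{\Delta}{\sqrt{50}\,(1+\nu\sqrt N)}=\frac{(P+1)\Delta}{\sqrt{50}\,(P+1+\sqrt N)}.$$

By Lemma 2.3, $\Gamma(\hat x)\ge\frac12q^2\|\hat x-x^*\|$ for the gradient mapping, and $\Gamma(\hat x)\ge\frac12q\|\hat x-x^*\|$ for the other mapping. Both claims follow, since $P+1+\sqrt N\le2(P+\sqrt N)$. □

**Example 4.3.** Let $\mathscr F=\nabla f$, let the target be $\Gamma\le\varepsilon\Delta$, and let an exact projection cost $\varepsilon^{-3/2}$ linear calls. By Theorem 4.3, a method that uses only one kind of call has worst-case cost at least of order $\varepsilon^{-2}$. The mixture $P\asymp\varepsilon^{-1/6}$, $N\asymp\varepsilon^{-5/3}$ reaches the target at a cost of order $\varepsilon^{-5/3}$.

## 5. Conclusion

We found the optimal worst-case rates of inexact projection methods, under arbitrary tolerances, for Lipschitz monotone variational inequalities on bounded sets. At normalized dual gap $\varepsilon$, a projection with tolerance $\delta$ is worth about $\min\{1/\varepsilon,1/\delta\}$ linear optimizations. These values add up, and a total of order $1/\varepsilon^2$ is necessary and sufficient. The same hard set gives matching lower bounds for convex minimization and, up to a constant factor in the condition number, for strongly monotone problems.

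The lower bounds need large dimension and do not exclude faster rates on particular sets. We have not determined whether the upper bounds extend to pseudomonotone mappings.
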